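# Sharp Regret Constants for Online Learning of Single Topic Models under Frobenius Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small the regret of online learning in single topic models can be. We use the telescoped tensor loss introduced with SpectralLeader, measured in the Frobenius norm. The models form a fixed compact nondegenerate family, and the topic frequencies stay bounded away from zero. We determine the minimax expected regret up to a factor $1+o(1)$, whether or not the word distributions are known. It is $\kappa_0^*\log n$ when the topics are fixed in advance, where $\kappa_0^*$ is a Cramér–Rao constant. It is $\kappa^*\log n$ when the topics may respond to earlier documents, where $\kappa^*$ is the largest value of an explicit semidefinite program over the family. We prove that $\kappa_0^*<\kappa^*<4\kappa_0^*$, and that the factor $4$ cannot be reduced. The lower bound comes from a stream that feeds the sampling noise of past words into future topics, in a way that no learner can exploit.

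## 1 Introduction

Latent variable models are often learned from streams in which the hidden variables are far from independent. Yu *et al.* [2017] cast this task as regret minimization for single topic models. Their learner sees only words, but it is scored against a tensor determined by the hidden topics. They give an $O(\sqrt n)$ bound for their algorithm, SpectralLeader, on any fixed topic sequence, and no lower bound.

Two questions follow. What is the smallest achievable regret? Does it change when topics react to earlier documents, as the users of a recommender system might? A natural guess is that the answer to the first question is the accumulated error of an efficient estimator, and that the answer to the second is no, since word noise remains a martingale.

We show that the first guess is right for fixed topics and that the second is wrong. Our results use the Frobenius norm in place of the spectral norm, and they need the regularity conditions of Sections 3 and 4.

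We make three contributions. First, we prove regret lower bounds with explicit leading constants, for every learner. Second, we give an algorithm that comes arbitrarily close to both constants. Third, we show that adaptive topics are always strictly harder than fixed ones, by a factor whose supremum is four.

## 2 Related Work

We review (i) regret bounds for topic models, (ii) prediction under squared loss, and (iii) the sources of our techniques.

The loss of Yu *et al.* [2017] follows the treatment of non-decomposable losses by Kar *et al.* [2014]. The revised paper [Yu *et al.*, 2018] uses a Frobenius loss on the third moment. It proves $O(\log n)$ regret for noise-free observations and argues for $o(n)$ regret on sampled documents. Neither version has a lower bound or considers adaptive topics.

When outcomes are observed directly, the minimax regret under squared loss is known exactly [Takimoto and Warmuth, 2000; Abernethy *et al.*, 2009]. Our urn process for fixed topics is in the spirit of those lower bounds. Regret relative to a clean sequence seen through noise is studied by Weissman and Merhav [2001], Garber and Hazan [2011], and Resler and Mansour [2019]. We know of no earlier result that gives the leading constant when the hidden sequence responds to the noise.

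Our hard stream repeatedly transmits the observer's current estimation error. This idea is due to Schalkwijk and Kailath [1966], and it also describes the insider of Kyle [1985], whose trades are unpredictable to the market. Our entropy calculation is inspired by the link between instability and information rate [Elia, 2004]. Our algorithm uses the classical one-step estimator [van der Vaart, 1998] and steps larger than $1/t$, which are familiar in stochastic optimization [Lacoste-Julien *et al.*, 2012].

## 3 Topic Model and Its Tensors

There are $K\ge2$ topics and $d$ words, and a document is a triple $x\in[d]^3$. A model $\theta=(w,u)$ consists of topic weights $w$ and word distributions $u_1,\dots,u_K$. We write
$$p_u(x|y)=\prod_{l=1}^3[u_y]_{x^{(l)}},\qquad p_\theta(y,x)=w_y\,p_u(x|y),\qquad p_\theta(x)=\sum_yp_\theta(y,x).$$

**Assumption 1.** *The family of models is $\Theta=\mathcal W\times\mathcal U$. The set $\mathcal W$ consists of all weight vectors with $\min_iw_i\ge\omega$, where $0<\omega<1/K$. The set $\mathcal U$ is compact and is the closure of its interior in its affine hull. Each member of $\mathcal U$ consists of strictly positive, linearly independent word distributions, and no two members differ only by relabeling topics.*

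Thus $\mathcal U$ may be a single point (known words), full-dimensional (unknown words), or anything between. Neighborhoods and derivatives are taken in the affine hull of $\Theta$. Its direction space is $V\oplus U$, where $V$ contains the changes of $w$ and $U$ the changes of $u$. Let $q$ be its dimension, and let $\Pi_V,\Pi_U$ be the two orthogonal projections.

The spectral method [Anandkumar *et al.*, 2014] uses the moments $M_k=\sum_iw_iu_i^{\otimes k}$. When the weights are positive and the $u_i$ are linearly independent, $M_2$ and $M_3$ determine $\theta$ up to relabeling. With $W=(M_2^+)^{1/2}$, the whitened tensor is
$$\sum_iw_i(Wu_i)^{\otimes3}=\sum_iw_i^{-1/2}a_i^{\otimes3},\tag{1}$$
where the vectors $a_i=\sqrt{w_i}\,Wu_i$ are orthonormal. We allow any target tensor of the following kind.

**Assumption 2.** *The target $T(\theta)$ is a smooth function of $\theta$ near $\Theta$, and its derivative $T'(\theta)$ is injective on $V$.*

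This holds for $M_2$ and $M_3$ by linear independence. It holds for (1) because $M_2$ has constant rank, and contracting the derivative of (1) with $a_i^{\otimes3}$ gives the derivative of $w_i^{-1/2}$. The same argument covers whitening in the eigenbasis of $M_2$, as in Yu *et al.* [2017], whenever that basis can be chosen smoothly.

## 4 Online Learning for Topic Models

A stream has fixed word distributions $u\in\mathcal U$. In round $t$ the learner outputs $\hat\theta_{t-1}$, the stream selects a hidden topic $Y_t$, and the learner observes $X_t\sim p_u(\cdot|Y_t)$. A *fixed* stream selects all topics in advance. An *adaptive* stream may use earlier topics, earlier documents and private randomness.

Let $\bar w_t$ be the empirical frequencies of $Y_1,\dots,Y_t$. We require $\bar w_t\in\mathcal W$ for all $t\ge t_0$, where $t_0\ge(1/K-\omega)^{-1}$ is a fixed integer. Put $\bar\theta_t=(\bar w_t,u)$ and $\bar T_t=T(\bar\theta_t)$. With $\|\cdot\|$ the Frobenius norm, the loss and regret are
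$$\ell_t(\theta)=t\|\bar T_t-T(\theta)\|^2-(t-1)\|\bar T_{t-1}-T(\theta)\|^2,\qquad R(n)=\sum_{t=t_0+1}^n\big[\ell_t(\hat\theta_{t-1})-\ell_t(\bar\theta_n)\big].$$
The comparator's losses telescope to $O(1)$, so we omit them below.

Let $\mathbf 1_y$ denote a one-hot vector. Define $v_\theta(y)=(\mathbf 1_y-w,0)\in V$ and the score $s_\theta(x)=\nabla_\theta\log p_\theta(x)$. For $(Y,X)\sim p_\theta$, define the following operators on $V\oplus U$:
$$J=\mathbb E\,s_\theta s_\theta^\top,\quad C=J^{-1},\quad\Sigma=\mathbb E\,v_\theta v_\theta^\top,\quad N=C-\Sigma,\quad G=T'^\top T'.$$
By Lemma 1, $J$ and $N$ are positive definite. The Cramér–Rao covariance $C$ splits into a part $\Sigma$ due to topics and a part $N$ due to words. Our two constants are $\kappa_0(\theta)=\operatorname{tr}(GC)$ and
$$\kappa(\theta)=\max\Big\{\operatorname{tr}\big[G(C+Z+Z^\top+S)\big]:\ ZJZ^\top\preceq S\preceq N,\ \ (Z+S)\Pi_U=0\Big\}.\tag{2}$$
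Here $S$ is symmetric and $Z$ is arbitrary. By a Schur complement, (2) is a semidefinite program. Both functions are continuous (Lemma 2), and we denote their maxima over $\Theta$ by $\kappa_0^*$ and $\kappa^*$.

We will often use the increments
$$v_t=t(\bar\theta_t-\bar\theta_{t-1})=v_{\bar\theta_{t-1}}(Y_t),\qquad D_t=t(\bar T_t-\bar T_{t-1})=T'(\bar\theta_{t-1})v_t+O(1/t).$$
Expanding the square gives
$$\ell_t(\theta)=\|\bar T_{t-1}-T(\theta)\|^2+2\langle\bar T_{t-1}-T(\theta),D_t\rangle+\|D_t\|^2/t.\tag{3}$$

## 5 Algorithm OvershootLeader

The map $\theta\mapsto p_\theta$ is injective on $\Theta$, and it is an immersion because $J\succ0$. It therefore has a smooth left inverse $\Psi_0$ on a neighborhood of its image. We add one Fisher scoring step:
$$\Psi(p)=\theta_0+C(\theta_0)\sum_xp(x)s_{\theta_0}(x),\qquad\theta_0=\Psi_0(p).$$
Since $\mathbb E s_\theta=0$ and $\mathbb E\nabla s_\theta=-J$, we have
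$$\Psi(p_\theta)=\theta,\qquad\Psi'(p_\theta)\mu=C\sum_x\mu(x)s_\theta(x).\tag{4}$$
Extend $\Psi$ and $T$ by smooth cutoffs, so that they and their derivatives are bounded everywhere. The *leader* is $\tilde\theta_t=\Psi(\hat p_t)$, where $\hat p_t$ is the empirical distribution of the first $t$ documents.

Fix $\varepsilon>0$. For each $\theta\in\Theta$, Lemma 2 supplies operators $Q\succ0$ and $\Lambda$ such that, with $\Gamma=I+\Lambda$,
$$\begin{gathered}Q\Lambda v=Gv\ \ (v\in V),\qquad Q':=Q+Q\Lambda+\Lambda^\top Q-G\succ0,\\ \operatorname{tr}\big[G\Sigma+Q\Lambda\Sigma\Lambda^\top+Q\Gamma N\Gamma^\top\big]\le\kappa^*+\varepsilon.\end{gathered}\tag{5}$$

Fix an integer $b\ge2$ and divide time into *epochs* $(m,bm]$, where $m=t_0,t_0b,t_0b^2,\dots$. In each epoch, set $\rho=m^{-0.49}$ and repeat the following *phase*.

1. Let $a$ be the current time and $\theta^\circ$ a point of $\Theta$ nearest to $\tilde\theta_a$. Set $\Lambda=\Lambda(\theta^\circ)$ and $z_a=0$.
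2. Group the rounds of the phase into *blocks* of length $\lceil m^{0.3}\rceil$. In round $t$, with $t'$ the last time before the current block, output
$$\hat\theta_{t-1}=\tilde\theta_{t-1}+z_{t-1}+m^{-0.1}(\tilde\theta_{t-1}-\tilde\theta_{t'}).$$
3. Observe $X_t$ and set $z_t=z_{t-1}+\Lambda(\tilde\theta_t-\tilde\theta_{t-1})-\Gamma z_{t-1}/t$.
4. End the phase when $|\tilde\theta_t-\tilde\theta_a|\ge\rho$ or the epoch ends.

An output outside a small fixed neighborhood of $\Theta$ is replaced by a fixed member of $\Theta$. Every output is therefore a valid $K$-topic model. For fixed streams we run the algorithm with $\Lambda=0$.

The term $z_t$ changes the effective step size from $1/t$ to $\Gamma/t$. The last term in step 2 is a small momentum, which absorbs the errors of linearization.

## 6 Analysis

Assumptions 1 and 2 hold throughout. We prove the lower bounds first and then the matching upper bounds. Constants in $O(\cdot)$, and small constants $c>0$, may depend on $\Theta$, $T$, $t_0$ and the parameters fixed at the start of each proof. They do not depend on time, the stream or the learner.

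### 6.1 Lower Bound

**Theorem 1.** *For every learner and horizon $n$, some adaptive stream gives*
$$\mathbb E[R(n)]\ge(\kappa^*-o(1))\log n,$$
*and some fixed stream gives $\mathbb E[R(n)]\ge(\kappa_0^*-o(1))\log n$. This holds even if the learner is randomized, knows $n$, and outputs arbitrary tensors.*

*Proof.* We build a random stream that does not depend on the learner, so we may condition on the learner's random seed. Fix an interior point $\theta^*=(w^*,u^*)$ of $\Theta$. Fix $(Z,S)$ feasible for (2) at $\theta^*$, with both inequalities strict. By Lemma 2, it suffices to obtain the value of this pair. With all operators evaluated at $\theta^*$, put
$$P=N-S,\quad F=C+Z,\quad\Omega=(S-ZJZ^\top)^{1/2},\quad L=(F-\Sigma)^\top P^{-1}.$$
The equality constraint says $(F-\Sigma)\Pi_U=P\Pi_U$. Hence $\Pi_UL=\Pi_U$.

**The stream.** Let $m=\lceil\sqrt{\log n}\,\rceil$ and $\epsilon=m^{-0.45}$. Call a topic sequence *balanced* if its counts on every interval are within $O(1)$ of $w^*$ times the length. Always choosing the topic furthest behind its quota gives such a sequence. The first $m$ topics cycle through $[K]$ for a large constant time and then follow a balanced sequence. This respects the frequency constraint and gives $\bar w_m=w^*+O(1/m)$.

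Draw $\zeta$ uniformly from a product of unit cubes in $V$ and $U$, and set $u=u^*+\Pi_U\zeta/m$. The stream maintains a public estimate $\varphi_t$, starting at $\varphi_m=(\bar w_m,u^*)$, and its hidden error
$$h_t=\bar\theta_t-\varphi_t+\Pi_V\zeta/t,\qquad H_t=th_t.$$
Note that $H_m=\zeta$. In round $t>m$, let
$$(Y_t,X_t)\sim p_{\varphi_{t-1}+Lh_{t-1}}.$$
This is a legal move: since $\Pi_UL=\Pi_U$, the word distributions of $\varphi_{t-1}+Lh_{t-1}$ are exactly $u$. The stream also draws independent signs $B_t\in\{\pm1\}^q$ with mean $\Omega P^{-1}h_{t-1}$, and updates
$$\varphi_t=\varphi_{t-1}+g_t/t,\qquad g_t=Fs_{\varphi_{t-1}}(X_t)+\Omega B_t.$$
It follows that
$$H_t=H_{t-1}+\Pi_Uh_{t-1}+\delta_t,\qquad\delta_t=v_{\varphi_{t-1}}(Y_t)-g_t.\tag{6}$$

Let $\mathcal F_t$ be the full history, including $\zeta$. Form two martingales from time $m$ by centering $\delta_t$ and $\mathbf 1_{Y_t}$ given $\mathcal F_{t-1}$. Let $\tau$ be the first $t$ at which either has norm above $t^{0.55}$, and let $\bar\tau=\min(\tau,n)$. By Lemma 3, up to time $\tau$ the stream is well defined, $h_t=O(t^{-0.45})$, and both $\bar\theta_t$ and $\varphi_t$ are within $O(\epsilon)$ of $\theta^*$.

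After $\tau$, the stream plays a balanced sequence shuffled uniformly within consecutive segments. The segment that begins after time $t$ has length $\lceil\gamma t\rceil$. For a small constant $\gamma$, the frequencies stay in $\mathcal W$.

**The loss.** Let $\hat T$ be the tensor played in round $t$, and let $\bar D_t=\mathbb E[D_t|\mathcal F_{t-1}]$. By (3),
$$\mathbb E[\ell_t|\mathcal F_{t-1}]=\|\bar T_{t-1}+\bar D_t-\hat T\|^2-\|\bar D_t\|^2+\tfrac1t\mathbb E\big[\|D_t\|^2\,\big|\,\mathcal F_{t-1}\big].\tag{7}$$
This is at least $-\|\bar D_t\|^2$, so the first $m$ rounds contribute at least $-O(m)$.

Consider next the rounds after $\tau$, conditionally on $\mathcal F_\tau$. When $j$ items remain in a segment, the conditional law of the next topic has mean squared distance $O(1/j)$ from $w^*$. Also, $\bar w_t$ has mean squared distance $O(\tau^2/t^2+1/t)$ from $w^*$. There are $O(\log n)$ segments, so these rounds contribute at least $-O(\tau+\log^2n)$ if $\tau<n$. By the tail bound in Lemma 3, their expected contribution is at least $-o(1)$.

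Now let $m<t\le\bar\tau$, and write $h=h_{t-1}$ and $\varphi=\varphi_{t-1}$. Since $\mathbb E[v_t|\mathcal F_{t-1}]=(L-I)h+O(1/t)$,
$$\bar D_t=T'(\varphi)(L-I)h+O(t^{-0.9}),\qquad\bar T_{t-1}+\bar D_t=T(\varphi)+T'(\varphi)Lh+O(t^{-0.9}).$$
Let $\mathcal G_{t-1}$ be generated by the earlier documents, the earlier signs and the event $\{\tau\ge t\}$. On this event, $\hat T$ and $\varphi$ are $\mathcal G_{t-1}$-measurable. A mean squared error is at least a variance, so the first term of (7) has conditional mean at least
$$\mathbb E\big[\|T'(\varphi)Lh\|^2\,\big|\,\mathcal G_{t-1}\big]-O\big(|\mathbb E[Lh|\mathcal G_{t-1}]|^2+t^{-1.35}\big).$$
By Lemma 4, the subtracted terms have expected sum $o(\log n)$. The last term of (7) is $(\operatorname{tr}(G\Sigma)+O(\epsilon))/t$. Summing with the moment formulas of Lemma 3, we obtain
$$\frac{\mathbb E[R(n)]}{\log n}\ge\operatorname{tr}\Big[G\big(LPL^\top-(L-I)P(L-I)^\top+\Sigma\big)\Big]-o(1).$$
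The inner matrix is $LP+PL^\top-P+\Sigma=C+Z+Z^\top+S$. Some value of $\zeta$ gives at least the average regret, which proves the first claim.

**Fixed streams.** Take $Z=S=0$. Then $P=N$, $L=I$ and $\Omega=0$, and Lemmas 3 and 4 cover this case too. The law of $Y_t$ is now $\bar w_{t-1}+\Pi_V\zeta/(t-1)$. Start shuffling at the first time $\tau'\ge\tau$ at which the *topic* martingale exceeds its threshold. The topics can then be drawn in advance, independently of $u$.

The proof of Lemma 3 gives the same tail bound for $\tau'$, and the same bound on $\bar w_t$ up to $\tau'$. For $\tau<t\le\tau'$ we have $\bar D_t=O(1/t)$, so these rounds contribute at least $-O(1)$. The rest of the calculation is unchanged and gives $\operatorname{tr}(GC)$. Fixing $u$ and the topic sequence completes the proof. ∎

### 6.2 Upper Bound

**Theorem 2.** *For every $\varepsilon>0$ there is $b$ such that OvershootLeader satisfies*
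$$\mathbb E[R(n)]\le(\kappa^*+2\varepsilon)\log n+O(1)$$
*on every adaptive stream. With $\Lambda=0$, it satisfies $\mathbb E[R(n)]\le\kappa_0^*\log n+O(1)$ on every fixed stream.*

*Proof.* Consider an epoch $(m,bm]$, truncated at $n$ if necessary. Losses are bounded, so we may assume that $m$ is large. Define the event
$$\mathcal E=\big\{|\hat p_t-p_{\bar\theta_t}|\le t^{-1/2}\log t\ \text{ for all } m\le t\le bm\big\}.$$
The process $t(\hat p_t-p_{\bar\theta_t})$ is a martingale with bounded increments. By Azuma's inequality, $\mathcal E$ fails with probability $O(m^{-3})$. We prove pathwise inequalities on $\mathcal E$. All their terms, including the martingale differences, are defined everywhere and have sums $O(m^2)$. So the complement of $\mathcal E$ costs only $O(1/m)$ in expectation.

Within a phase,
$$z_t=\Lambda(\tilde\theta_t-\tilde\theta_a)-\Gamma\sum_{r=a+1}^tz_{r-1}/r,\tag{8}$$
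and Gronwall's inequality gives $z_t=O(\rho)$. On $\mathcal E$, the points $\tilde\theta_t$, $\bar\theta_t$ and $\theta^\circ$ are within $O(\rho)$ of each other. Define
$$\xi_t=\Psi'(\hat p_{t-1})\big(\mathbf 1_{X_t}-p_u(\cdot|Y_t)\big),\qquad E_tv=\Psi'(\hat p_t)\sum_y[v]_y\,p_u(\cdot|y)-v\quad(v\in V).$$
The vector $\xi_t$ is centered given the past and $Y_t$. By (4), $E_t=O(\rho)$, and $E_t$ changes by $O(1/m)$ per round. Split $\mathbf 1_{X_t}-\hat p_{t-1}$ at $p_u(\cdot|Y_t)$ and $p_{\bar\theta_{t-1}}$, and apply Taylor's theorem to get
$$t(\tilde\theta_t-\tilde\theta_{t-1})=\xi_t+v_t+E_{t-1}v_t-(\tilde\theta_{t-1}-\bar\theta_{t-1})+O(\rho^2).\tag{9}$$

**One round.** Evaluate the operators in (5) at $\theta^\circ$. Let $e_t=\tilde\theta_t+z_t-\bar\theta_t$ and $\Phi_t=t\,e_t^\top Qe_t$, and write $e=e_{t-1}$. By (9),
$$t(e_t-e)=\Lambda v_t+\Gamma\xi_t-\Gamma e+\Gamma E_{t-1}v_t+O(\rho^2).$$
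Using $Q\Lambda v_t=Gv_t$ and the definition of $Q'$,
$$\begin{aligned}\Phi_t-\Phi_{t-1}={}&-e^\top(G+Q')e+2e^\top(G+Q\Gamma E_{t-1})v_t+2e^\top Q\Gamma\xi_t\\&+\tfrac1t\big|Q^{1/2}(\Lambda v_t+\Gamma\xi_t)\big|^2+O(\rho^3).\end{aligned}$$
By (3), the loss without momentum is
$$\ell_t(\bar\theta_{t-1}+e)=e^\top Ge-2\big\langle T(\bar\theta_{t-1}+e)-\bar T_{t-1},\,T'(\bar\theta_{t-1})v_t\big\rangle+\tfrac1tv_t^\top Gv_t+O(\rho^3).$$
Given the past and $Y_t$, the two terms with factor $1/t$ have total mean $(f_{Y_t}+O(\rho))/t$. Here, at $\theta^\circ$,
$$f_y=v(y)^\top(G+\Lambda^\top Q\Lambda)v(y)+\operatorname{tr}\big[Q\Gamma\operatorname{Cov}(Cs(X)|Y=y)\Gamma^\top\big].$$
We have $f_{Y_t}=\langle f,\bar w_{t-1}\rangle+\langle f,v_t\rangle$. By (5) and Lemma 1, $\langle f,\bar w_{t-1}\rangle\le\kappa^*+\varepsilon+O(\rho)$. Hence, up to martingale differences,
$$\ell_t(\tilde\theta_{t-1}+z_{t-1})-\langle\alpha_t,v_t\rangle\le\frac{\kappa^*+\varepsilon}t+\Phi_{t-1}-\Phi_t-e^\top Q'e+O(\rho^3),\tag{10}$$
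where
$$\alpha_t=2Ge-2T'(\bar\theta_{t-1})^\top\big(T(\bar\theta_{t-1}+e)-\bar T_{t-1}\big)+2E_{t-1}^\top\Gamma^\top Qe+f/t.$$
The first two terms together are $O(\rho^2)$, and the derivatives of their sum in $e$ and $\bar\theta_{t-1}$ are $O(\rho)$. So $\alpha_t=O(\rho^2)$, and $\alpha_t$ changes by $O(\rho/m)$ per round within a phase. By Lemma 5, the expected loss of the epoch exceeds the expected sum of the left sides of (10) by at most $O(m^{-0.1})$.

**Restarts.** On $\mathcal E$, each phase begins with potential $O(\log^2m)$. Suppose that a phase ends at time $a'$ by reaching the threshold $\rho$. We have $\bar\theta_{a'}-\bar\theta_a\in V$, and $\Lambda=Q^{-1}G$ is bounded below on $V$. Therefore $|\Lambda(\tilde\theta_{a'}-\tilde\theta_a)|\ge c\rho$. Since $e_t=z_t+o(\rho)$, equation (8) gives
$$|e_{a'}|+\sum_{t=a+1}^{a'}|e_{t-1}|/t\ge c\rho.$$
By Cauchy–Schwarz,
$$\Phi_{a'}+\sum_{t=a+1}^{a'}e_{t-1}^\top Q'e_{t-1}\ge cm\rho^2=cm^{0.02}.$$
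This exceeds the initial potential of the next phase. Summing (10), the expected loss of the epoch is at most
$$(\kappa^*+\varepsilon)\sum_t1/t+\mathbb E\,\Phi_m+O(m^{-0.1}).$$
Since $\Psi$ is Lipschitz and $\mathbb E|\hat p_m-p_{\bar\theta_m}|^2\le1/m$, we have $\mathbb E\,\Phi_m\le c_0$ for a constant $c_0$ independent of $b$. Choose $\log b\ge c_0/\varepsilon$ and sum over epochs.

**Fixed streams.** Now $z_t=0$, and $\hat p_t-p_{\bar\theta_t}$ is an average of independent, bounded, centered vectors. Its covariance is $t^{-1}\sum_y\bar w_{t,y}\operatorname{Cov}(\mathbf 1_X|Y=y)$. Taylor's theorem, (4) and Lemma 1 give
$$\mathbb E\,T(\tilde\theta_t)=\bar T_t+\frac{\mu(\bar\theta_t)}t+O(t^{-3/2}),\qquad\mathbb E\|T(\tilde\theta_t)-\bar T_t\|^2=\frac{\operatorname{tr}(GN)(\bar\theta_t)}t+O(t^{-3/2}),$$
for a smooth function $\mu$. At $\bar\theta_{t-1}$, let $f_y=v(y)^\top Gv(y)$ and $\alpha_t=(f-2T'^\top\mu)/t$. Then $v_t^\top Gv_t=\operatorname{tr}(G\Sigma)+\langle f,v_t\rangle$, and (3) yields
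$$\mathbb E\,\ell_t(\tilde\theta_{t-1})=\kappa_0(\bar\theta_{t-1})/t+\langle\alpha_t,v_t\rangle+O(t^{-3/2}).$$
These $\alpha_t$ are $O(1/m)$ with increments $O(1/m^2)$. Apply Lemma 5 and sum over epochs. ∎

### 6.3 Technical Lemmas

**Lemma 1.** *For $\theta$ near $\Theta$, we have $J\succ0$, $\mathbb E[v(Y)|X]=\Sigma s(X)$, and $N=\mathbb E\operatorname{Cov}(Cs(X)|Y)\succ0$.*

*Proof.* Suppose that the derivative of $p_\theta=M_3$ vanishes in a direction $(\dot w,\dot u)$. Contract two modes with a vector whose inner product with $u_j$ is $1$ for $j=i$ and $0$ otherwise. This shows that $\dot u_i$ is a multiple of $u_i$. Its entries sum to zero, so $\dot u_i=0$, and then $\dot w_i=0$. Thus $J\succ0$.

Because $p_\theta$ is linear in $w$,
$$p_u(x|y)=p_\theta(x)\big(1+\langle s(x),v(y)\rangle\big).$$
This gives $\mathbb E[v(Y)|X]=\Sigma s(X)$ and $\mathbb E[Cs(X)|Y]=v(Y)$. The formula for $N$ is then the law of total covariance. Every document is possible under every topic, so $a^\top Na=0$ forces $a^\top Cs(X)$ to be constant. Its variance is $a^\top Ca$, so $a=0$. ∎

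**Lemma 2.** *The function $\kappa$ is continuous, satisfies $\kappa>\kappa_0$, and is the supremum of (2) over strictly feasible points. For each $\varepsilon>0$, there are solutions of (5) with $\Lambda,Q,Q^{-1},Q'^{-1}$ bounded uniformly over $\Theta$.*

*Proof.* For small $\lambda>0$, the pair $S=\lambda^{3/2}I$, $Z=\lambda\Pi_V-S$ is strictly feasible. Its value is $\kappa_0+2\lambda\operatorname{tr}(G\Pi_V)-O(\lambda^{3/2})>\kappa_0$. Mixing it with an optimal pair gives nearly optimal strictly feasible points. These remain feasible at nearby $\theta$, so $\kappa$ is lower semicontinuous.

A strictly feasible convex program with finite value has multipliers for which the supremum of the Lagrangian equals that value [Boyd and Vandenberghe, 2004, Section 5.9]. Here the Lagrangian is
$$\operatorname{tr}\big[G(C+Z+Z^\top+S)+Q(S-ZJZ^\top)+Q'(N-S)+2\Xi^\top(Z+S)\big],$$
with $Q,Q'\succeq0$ and $\Xi\Pi_V=0$. Adding $\lambda I$ to both $Q$ and $Q'$ raises it by at most $\lambda\operatorname{tr}N$. We may therefore take both to be positive definite, at arbitrarily small cost.

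The supremum over $S$ is finite only if $Q'=G+Q+\Xi+\Xi^\top$. Set $\Lambda=Q^{-1}(G+\Xi)$. The first line of (5) then holds. The maximizing $Z$ is $\Lambda C$, and the supremum is
$$\operatorname{tr}\big[GC+Q\Lambda C\Lambda^\top+Q'N\big].$$
Since $C=\Sigma+N$, this is the trace in (5).

Now vary $\theta$ with $Q$ and $\Xi$ fixed, and recompute $Q'$ and $\Lambda$. Locally $Q'$ stays positive definite, and the trace is a continuous upper bound on $\kappa$. This proves upper semicontinuity. A finite cover of $\Theta$ gives the uniform bounds. ∎

**Lemma 3.** *In both constructions of Theorem 1, for large $n$ and $m\le t\le\tau$, we have $h_t=O(t^{-0.45})$ and $|\bar\theta_t-\theta^*|+|\varphi_t-\theta^*|=O(\epsilon)$. Moreover, $\mathbb P(\tau=t)=O(e^{-ct^{0.1}})$, $\mathbb E[|H_{\bar\tau}|^2/\bar\tau]=O(1)$, and*
$$\mathbb E\sum_{t=m+1}^{\bar\tau}\frac1t=(1+o(1))\log n,\qquad\mathbb E\sum_{t=m+1}^{\bar\tau}h_{t-1}h_{t-1}^\top=(P+o(1))\log n.$$

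*Proof.* Let $\pi_h$ be the law of $(Y_t,X_t,B_t)$ when $\varphi_{t-1}=\varphi$ and $h_{t-1}=h$. Write $\mathbb E_0$ for expectation under $\pi_0$. The score at $h=0$ is
$$\sigma=L^\top\nabla_\varphi\log p_\varphi(Y,X)+P^{-1}\Omega B.$$
At $\varphi=\theta^*$, we have $\mathbb E_0[v\,\nabla\log p_\varphi(Y,X)^\top]=\Pi_V$ and $\mathbb E_0[\nabla\log p_\varphi(Y,X)|X]=s(X)$. With Lemma 1, this gives
$$\begin{aligned}A&:=\Pi_U+\mathbb E_0\,\delta\sigma^\top=(I-FJ)L-\Omega^2P^{-1},\\ \Delta&:=\mathbb E_0\,\delta\delta^\top=\Sigma-FJ\Sigma-\Sigma JF^\top+FJF^\top+\Omega^2.\end{aligned}$$
Substitute $LP=F^\top-\Sigma$ and $\Omega^2=F+F^\top-\Sigma-FJF^\top-P$. Still at $\varphi=\theta^*$, we obtain
$$AP+PA^\top+\Delta=P,\qquad\mathbb E_0[\sigma+P^{-1}\delta\,|\,X,B]=0.\tag{11}$$
In the adaptive construction $\Delta\succeq\Omega^2\succ0$, and in the fixed one $\Delta=N\succ0$. Hence $\tilde A=P^{-1/2}AP^{1/2}$ satisfies
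$$\tilde A+\tilde A^\top\preceq(1-c)I.\tag{12}$$

We argue by induction that $|\varphi_t-\theta^*|+|h_t|$ stays below a small constant $\eta$. While it does, the stream is well defined, and the predictable increment of $H_t$ is $(A+O(\eta))h_{t-1}$. Let $\tilde H_t$ be $H_t$ minus its martingale part. For $t\le\tau$, (12) gives
$$|P^{-1/2}\tilde H_t|\le\Big(1+\frac1{2t}\Big)|P^{-1/2}\tilde H_{t-1}|+O(t^{-0.45}).$$
Thus $H_t=O(t^{0.55})$. The predictable increment of $\bar w_t$ is then $O(t^{-1.45})$. Summation by parts bounds the sum of its martingale increments by $O(m^{-0.45})$. So $\bar\theta_t$ and $\varphi_t$ are within $O(\epsilon)$ of $\theta^*$, which closes the induction.

The bound on $\mathbb P(\tau=t)$ is Azuma's inequality. It makes $\sum_{t>m}t^2\,\mathbb P(\tau=t)$ smaller than every power of $1/\log n$. In particular, the first displayed formula of the lemma holds.

Let $\Upsilon_t=t^{-1}\mathbb E[H_tH_t^\top;\tau>t]-P$. Take second moments in (6), and use (11) and the tail bound. This gives
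$$t\Upsilon_t=(t-1)\Upsilon_{t-1}+A\Upsilon_{t-1}+\Upsilon_{t-1}A^\top+O\big(\epsilon(1+\|\Upsilon_{t-1}\|)\big).$$
By (12), $x_t=\|P^{-1/2}\Upsilon_tP^{-1/2}\|$ satisfies $x_t\le(1-c/t)x_{t-1}+O(\epsilon/t)$. Hence $x_t=O(\epsilon+(m/t)^c)$. Summing $(P+\Upsilon_t)/t$ gives the second formula. The bound on $\Upsilon_n$ and the tail bound give $\mathbb E[|H_{\bar\tau}|^2/\bar\tau]=O(1)$. ∎

The next lemma is the key step. The squared feedback terms $|Lh_{t-1}|^2$ add up to order $\log n$, but an observer can predict only a vanishing fraction of this total.

**Lemma 4.** *In both constructions of Theorem 1,*
$$\mathbb E\sum_{t=m+1}^{\bar\tau}\big|\mathbb E[Lh_{t-1}|\mathcal G_{t-1}]\big|^2=o(\log n).$$

*Proof.* In round $t$, evaluate $\pi_h$, $\sigma$ and $\delta$ at $\varphi_{t-1}$. Let $\nu_t$ be the law of $(X_t,B_t)$ given the earlier documents, the earlier signs and $\tau\ge t$. Define
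$$\beta=\sigma+P^{-1}\delta-\mathbb E_0[\sigma+P^{-1}\delta\,|\,X,B].$$
By (11), the subtracted term is $O(\epsilon)$. For small $h$,
$$r_t(y|h)=\pi_0(y|X_t,B_t)\big(1+\langle\beta(y,X_t,B_t),h\rangle\big)$$
is a probability distribution on topics.

Condition on the first $m$ documents. The density of $\zeta$ is then $O(1)$, because the likelihood ratio of any two values of $\zeta$ is $(1+O(1/m))^m$. A *path* consists of $\bar\tau$, $\zeta$ and $(Y_t,X_t,B_t)_{m<t\le\bar\tau}$. Its density is that of $\zeta$ times $\prod_t\pi_{h_{t-1}}(Y_t,X_t,B_t)$.

We compare this with a second way to generate a path, which aborts if any step is undefined.

1. Draw $k$ from the unconditional law of $\bar\tau$.
2. Draw $(X_t,B_t)\sim\nu_t$ for $t=m+1,\dots,k$. This determines every $\varphi_t$.
3. Draw $H_k\sim\mathcal N(0,kI)$.
4. For $t=k,\dots,m+1$, draw $Y_t\sim r_t(\cdot|H_t/t)$ and solve (6) for $H_{t-1}$. Set $\zeta=H_m$.

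Given the discrete variables, the map $\zeta\mapsto H_k$ is affine with determinant $(k/m)^{\dim U}$. The second density is therefore
$$\mathbb P(\bar\tau=k)\,(k/m)^{\dim U}\,(2\pi k)^{-q/2}e^{-|H_k|^2/(2k)}\prod_t\nu_t(X_t,B_t)\,r_t(Y_t|h_t).$$
It has total mass at most one. By Jensen's inequality, the expected logarithm of the true density divided by this one is nonnegative. By Lemma 3, both the entropy of $\bar\tau$ and $\mathbb E[|H_{\bar\tau}|^2/\bar\tau]$ are $O(1)$. Rearranging, with sums over $m<t\le\bar\tau$,
$$\mathbb E\sum_t\log\frac{\nu_t(X_t,B_t)}{\pi_0(X_t,B_t)}\le\mathbb E\sum_tI_t+\Big(\frac q2-\dim U+o(1)\Big)\log n,\tag{13}$$
where
$$I_t=\log\frac{\pi_{h_{t-1}}}{\pi_0}(Y_t,X_t,B_t)-\log\big(1+\langle\beta,h_t\rangle\big).$$

Write $h=h_{t-1}$. By (6), $h_t=h+(\delta_t-\Pi_Vh)/t$. Taylor's theorem and $\mathbb E_0\beta=0$ give
$$\begin{aligned}\mathbb E[I_t|\mathcal F_{t-1}]&=\tfrac12\mathbb E_0\langle\sigma,h\rangle^2-\mathbb E_0\langle\sigma,h\rangle\langle\beta,h\rangle+\tfrac12\mathbb E_0\langle\beta,h\rangle^2-\tfrac1t\mathbb E_0\langle\beta,\delta\rangle+O(t^{-1.35})\\&=\tfrac12h^\top P^{-1}\Delta P^{-1}h-\tfrac1t\big(\operatorname{tr}A-\dim U+\operatorname{tr}(P^{-1}\Delta)\big)+O\big(\epsilon|h|^2+\epsilon/t+t^{-1.35}\big).\end{aligned}$$
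By Lemma 3,
$$\mathbb E\sum_tI_t=\Big(\dim U-\operatorname{tr}A-\tfrac12\operatorname{tr}(P^{-1}\Delta)+o(1)\Big)\log n.$$
The first identity in (11) gives $2\operatorname{tr}A+\operatorname{tr}(P^{-1}\Delta)=q$. So the right side of (13) is $o(\log n)$.

The left side of (13) is the expected sum of the relative entropies of $\nu_t$ with respect to the $(X,B)$-marginal of $\pi_0$. By Pinsker's inequality, each relative entropy is at least $c\,|\mathbb E[s_{\varphi_{t-1}}(X_t)|\mathcal G_{t-1}]|^2$. Finally,
$$\mathbb E[s_{\varphi_{t-1}}(X_t)|\mathcal G_{t-1}]=J(\varphi_{t-1})\,\mathbb E[Lh_{t-1}|\mathcal G_{t-1}]+O(t^{-0.9}),$$
and $J$ is uniformly positive definite. ∎

**Lemma 5.** *In the setting of Theorem 2, let $\alpha_t$ be bounded vectors determined before round $t$. Suppose that on $\mathcal E$ they are $O(\rho^2)$ and change by $O(\rho/m)$ per round within each block. Then, summing over an epoch truncated at $n$,*
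$$\mathbb E\sum_t\big[\ell_t(\hat\theta_{t-1})-\ell_t(\tilde\theta_{t-1}+z_{t-1})+\langle\alpha_t,v_t\rangle\big]\le O(m^{-0.1}).$$

*Proof.* Consider a block that begins after time $t'$, and work on $\mathcal E$. Put $\eta=m^{-0.1}/t'$ and $y_t=\sum_{r=t'+1}^t(v_r+\xi_r)$. The momentum in round $t$ is $O(m^{-0.8})$, and by (9) it equals $\eta y_{t-1}+O(m^{-0.8}\rho)$. By (3), it changes the loss by
$$-2\eta\,y_{t-1}^\top Gv_t+O(m^{-1.29}),\qquad G=G(\theta^\circ).$$

Since $G$ is positive definite on $V$, there is $\chi\in V$ with $\chi=O(\rho^2)$ and $\chi^\top Gv=\langle\alpha_{t'+1},v\rangle$ for all $v\in V$. The summand is thus $(\chi-2\eta y_{t-1})^\top Gv_t+O(m^{-1.19})$.

Replacing $v_t$ by $v_t+\xi_t=y_t-y_{t-1}$ adds a martingale difference. After this replacement, the sum over the block is $\chi^\top Gy-\eta\,y^\top Gy$ plus $O(m^{-1.1})$ per round, where $y$ is the final value of $y_t$. Completing the square,
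$$\chi^\top Gy-\eta\,y^\top Gy\le\frac{\chi^\top G\chi}{4\eta}=O(m^{-0.86}).$$
The leader moves $O(1/m)$ per round, so every phase but the last has length at least $cm^{0.51}$. The epoch therefore has $O(m^{0.7})$ blocks and $O(m)$ rounds, and the claim follows. ∎

### 6.4 Discussion

By Theorems 1 and 2, the minimax expected regret is $(\kappa_0^*+o(1))\log n$ on fixed streams and $(\kappa^*+o(1))\log n$ on adaptive streams. We now compare the two constants. Let $\|\cdot\|_1$ denote the sum of singular values.

**Theorem 3.** *For every $\theta\in\Theta$,*
$$\kappa_0<\kappa\le\operatorname{tr}(GC)+\operatorname{tr}(GN)+2\big\|C^{1/2}GN^{1/2}\big\|_1<4\kappa_0.$$
*The middle inequality is an equality when the word distributions are known. In particular, $\kappa_0^*<\kappa^*<4\kappa_0^*$.*

*Proof.* The first inequality is in Lemma 2. Drop the equality constraint from (2); it is vacuous when $U=\{0\}$. Then $S=N$ is optimal, and the feasible $Z$ are the operators $N^{1/2}MC^{1/2}$ with $M$ a contraction. The maximum of $\operatorname{tr}(GZ)$ is $\|C^{1/2}GN^{1/2}\|_1$, as in Olkin and Pukelsheim [1982]. By Cauchy–Schwarz, this is at most $\sqrt{\operatorname{tr}(GC)\operatorname{tr}(GN)}$. Finally, $\operatorname{tr}(GN)<\operatorname{tr}(GC)$ because $\operatorname{tr}(G\Sigma)>0$. ∎

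## 7 Example

We evaluate the constants on the synthetic problems of Yu *et al.* [2017], with known word distributions. Here $K=d=3$. Topic $i$ emits word $i$ with probability $p\in(1/3,1)$, and each other word with probability $(1-p)/2$.

At uniform topic weights, symmetry gives $J\Sigma=\varrho I$, where
$$\varrho=\frac12\Big(\sum_x\frac{\sum_yp_u(x|y)^2}{\sum_yp_u(x|y)}-1\Big).$$
Thus $N=(1-\varrho)C$. For every target $T$, Theorem 3 gives
$$\kappa/\kappa_0=\big(1+\sqrt{1-\varrho}\big)^2.$$
This ratio is about $1.52$ for the easy problem $p=0.9$, and about $2.66$ for the hard problem $p=0.7$.

Now let $p\downarrow1/3$. Then $J\to0$ uniformly over $\mathcal W$, while $\Sigma\preceq I$. For any $\lambda\in(0,1)$, we therefore eventually have $N\succeq\lambda^2C$ on all of $\mathcal W$. The pair $Z=\lambda C$, $S=\lambda^2C$ is then feasible, with value $(1+\lambda)^2\kappa_0$. Hence $\kappa^*/\kappa_0^*\to4$, and the factor in Theorem 3 is sharp.

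## 8 Conclusions

For regular single topic models under the telescoped Frobenius loss, we found the leading constant of the minimax regret. Efficient estimation gives the right constant for fixed topics. Adaptive topics force a strictly larger one, by a factor of up to four, and a learner that overshoots the leader approaches it. The results are asymptotic in $n$ for a fixed family of models. We have not determined the constant for the tensor spectral norm, or the regret when topic frequencies may approach zero.
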